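# Nearly Linear Convergence of a Long-Step Levenberg–Marquardt Method at All Analytic Zeros of Corank at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known superlinear rates of the Levenberg–Marquardt (LM) method under a Hölderian local error bound do not apply at any isolated singular solution. This paper gives a method that uses only LM steps and long gradient steps, and whose analysis allows every error bound exponent. Started near any zero of an analytic system at which the Jacobian has corank at most two, it reaches residual $\varepsilon$ in $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ evaluations. The zero need not be isolated, and no regularity or growth condition is imposed. For any corank, the bound is $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ if there are at least as many equations as unknowns and their leading forms satisfy a generic transversality condition. Under that condition at infinity, the iterates for a polynomial system enter a fixed ball from distance $R$ in $O(\log R\log\log R)$ evaluations. The constants and admissible parameters depend on the system.

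**Keywords:** Levenberg–Marquardt method; singular nonlinear equations; LM parameter; Hölderian local error bound; long steps

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$, and consider
$$F(x)=0. \tag{1}$$
Write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm, $f=\frac12\|F\|^2$ and $g=\nabla f=J^TF$. The Levenberg–Marquardt (LM) method [1,2] moves from $x$ by
$$d(x,\lambda)=-\big(J(x)^TJ(x)+\lambda I\big)^{-1}g(x). \tag{2}$$
The *corank* of a solution $x^*$ is $\dim\ker J(x^*)$.

Local analysis of this method usually rests on the error bound
$$c\cdot\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma\quad\text{near }x^*. \tag{3}$$
For $\gamma=1$, suitable LM parameters give quadratic convergence [3,4]. The Hölderian case $\gamma<1$ is attractive because every analytic system satisfies (3) for some $\gamma>0$.

Ahookhosh et al. [5], Wang and Fan [6], and Han and Rui [7] prove superlinear rates when $J$ is Hölder continuous with exponent $v$. These results need $\gamma(1+v)>1$. At an isolated solution of positive corank, however, $\gamma(1+v)\le1$ [5, Proposition 1]. For general analytic systems, the rates in [5] are sublinear.

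Han and Rui [7] design their LM parameter with two aims: it should work near singular solutions, and it should not shorten the steps far from the solution. They add a non-monotone acceptance rule, and test the method on problems of corank one and two from increasingly distant starting points. This paper asks whether a fast rate can be guaranteed in those two situations, however small $\gamma$ is.

Existing fast rates at singular solutions use extra structure. Newton-type methods converge linearly from starlike sets under 2-regularity [8,9]. Deflation restores quadratic convergence by enlarging the system with higher derivatives [10]. The endgame in [11] is superlinear along a homotopy path for corank-one polynomial systems. For distant starting points, the general bounds under a uniformly nondegenerate Jacobian are linear in the initial residual [12,13].

The closest work is by Davis, Drusvyatskiy and Jiang [14]; see also [15]. They alternate short gradient steps with a long Polyak step [16] and obtain the complexity $O(\log^2(1/\varepsilon))$. Their analysis requires the function to grow with one fixed order along a smooth manifold, the ravine. This already fails for $F=(x_2^2-x_1^3,\ x_1^q)$ with large $q$.

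The method below keeps a radius $\Delta$ and uses the LM parameters
$$\lambda_a=\Delta^{2a-2}\sqrt\rho,\qquad \rho=\min\{\Delta,1/\Delta\},\qquad a=1,\dots,p. \tag{4}$$
An equation of order $a$ has squared gradient of size $\Delta^{2a-2}$ at distance $\Delta$. Thus $\lambda_a$ separates consecutive orders, both near the solution and far from it. For suitable input parameters, I prove the following.

- At every zero of corank at most two of an analytic system, the method converges locally at a nearly linear rate. The same holds for $C^\infty$ systems at isolated zeros of corank at most two that satisfy (3) with any $\gamma>0$ (Theorem 2).
- For any corank, the rate is nearly linear if $m\ge n$ and the leading forms are transversal. For polynomial systems with this property at infinity, the cost is nearly logarithmic in the initial distance (Theorem 3).

The case of corank at least three without transversality is not settled here.

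The alternation of short steps with a Polyak step comes from [14], and geometric radius schedules are classical [17]. Lemma 1 is a variant of the curve selection arguments in [18]. The new ingredients are a computable acceptance test for long steps, the parameters (4), and a search that finds a point passing the test.

Section 2 presents the algorithm and its radius estimate. Section 3 proves the rates, Section 4 gives examples, and Section 5 concludes.

## 2. The Long-Step LM Algorithm and Its Radius Estimate

Logarithms are to base 2. An evaluation computes $F$ and $J$ at one point. Fix $\varepsilon\in(0,1/4]$ and integers $K\ge4$ and $p\ge1$. Only radii with $\rho\le1/4$ are used. Put
$$\ell=\log\frac1\varepsilon,\qquad s(x)=\frac{f(x)}{\|g(x)\|},\qquad N(\rho)=\log\log\frac1\rho+\frac{\ell}{\log(1/\rho)} .$$
Trial points come from three procedures.

**Relaxation $R_a(z_0)$.** For $j=0,1,\dots$, set $d_j=d(z_j,\lambda_a)$ and $z_{j+1}=z_j+d_j$. At the first $j\ge1$ with $\|d_j\|\ge\|d_{j-1}\|/2$ or $j\ge KN(\rho)$, return $z_{j+1}$.

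**Sweep $a$.** Starting at the current iterate, apply successively all $R_i$ with $1\le i\le p$ and $\lambda_i\ge\lambda_a$, in increasing order of $\lambda_i$.

**Search.** From the current iterate $x$, set
$$y=R_1(x),\qquad \nu=\frac{g(y)}{\|g(y)\|},\qquad y(t)=R_1(y-t\nu),\qquad S(t)=\frac{\nu^Tg(y(t))}{\|g(y(t))\|}.$$
For each $i=1,\dots,K$ with $S(2^{-i}\Delta)<-1/2$, bisect $[0,2^{-i}\Delta]$ at most $\lceil K\ell\rceil$ times. The midpoint $t$ replaces the left end if $S(t)>1/2$, and the right end if $S(t)<-1/2$. Otherwise this bisection returns $y(t)$.

Any trial that would divide by a zero gradient is abandoned.

**Algorithm 1** (Long-step LM algorithm)

*Step 1.* Given $x_0,\Delta_0,K,p,\varepsilon$, set $k=0$. Stop as soon as any evaluated point has $\|F\|\le\varepsilon$.

*Step 2.* With $\Delta=\Delta_k$, collect the candidates: $x_k$, the outputs of sweeps $1,\dots,p$, and, if the search is enabled, its outputs.

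*Step 3.* A candidate $y$ *passes* if $\sigma=\min\{s(y),\Delta/2\}$ satisfies
$$\sigma\ge\frac{\Delta}{\sqrt K},\qquad \|y-x_k\|\le\frac{\sigma^2}{4\Delta}. \tag{5}$$

*Step 4.* If some $y$ passes, set $x_{k+1}=y-\sigma g(y)/\|g(y)\|$. Otherwise set $x_{k+1}=x_k$.

*Step 5.* Set $\Delta_{k+1}=\sqrt{1-1/K}\,\Delta_k$, increase $k$ by one, and return to Step 2.

Step 4 may increase the residual by a large factor. The algorithm commutes with translations, so the analysis can be centred at the origin.

**Assumption 1.** One of the following holds.

(N) *Near case, with $\Delta$ small.* $F(0)=0$ and $F$ is $C^\infty$ near $0$. Moreover, either $F$ is analytic near $0$, or $\|F(x)\|^\gamma\ge c\|x\|$ near $0$ for some $c,\gamma>0$.

(D) *Distant case, with $\Delta$ large.* $F$ is polynomial, $p=\deg F$, and $\|F(x)\|\ge c\|x\|$ for some $c>0$ and all large $x$.

**Lemma 1.** *Under Assumption 1, for each $\eta\in(0,1)$ there is $c(\eta)>0$ with the following properties. If $f(x)>0$, and $\|x\|$ is sufficiently small in case (N) or sufficiently large in case (D), then:*

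(i) *$g(x)\ne0$ and $s(x)\le\|x\|$;*

(ii) *if $s(x)\ge\eta\|x\|$, then $g(x)^Tx\ge\frac32f(x)$;*

(iii) *if $|g(x)^Tx|\ge\eta\|g(x)\|\|x\|$, then $s(x)\ge c(\eta)\|x\|$.*

**Proof.** First let $F$ be analytic or polynomial. The curve selection lemma [19] states that any point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for small $\tau>0$. In case (D), apply it after the inversion $x\mapsto x/\|x\|^2$.

If (i) or (ii) fails arbitrarily close to $0$, or to infinity, it therefore fails along an arc $x(\tau)$ on which $f>0$. If (iii) fails for every constant, apply the lemma in the variables $(x,t)$. This gives an arc on which the hypothesis of (iii) holds and $0<f\le t(\tau)\|g\|\|x\|$, with $t(\tau)\to0$.

Along any of these arcs there are convergent Laurent expansions
$$x(\tau)=a\tau^q+\cdots,\qquad f(x(\tau))=b\tau^{lq}+\cdots,$$
with $a\ne0$, $b>0$ and $q\neq0$. We have $l\ge2$, because $f\le C\|x\|^2$ in case (N) and $f\ge c\|x\|^2$ in case (D). Since $\tau x'=qx+O(\tau\|x\|)$, the chain rule gives
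$$g^Tx=(l+O(\tau))f+O(\tau)\|g\|\|x\| .$$
This identity implies $f\le(1/2+o(1))\|g\|\|x\|$. Under the hypothesis of (ii), it gives $g^Tx=(l+o(1))f$. Under the hypothesis of (iii), it gives $f\ge(\eta/l-o(1))\|g\|\|x\|$. Each conclusion contradicts the corresponding failure. The same argument proves (i) with $s\le\frac23\|x\|$ and (ii) with the constant $\frac74$.

In the remaining case, let $T$ be a Taylor polynomial of $F$ of degree at least $2/\gamma$, with merit function $f_T$ and gradient $g_T$. Then
$$|f-f_T|+\|g-g_T\|\|x\|=o(f).$$
By (i) for $T$, also $g=g_T+o(\|g_T\|)$. The sharper statements for $T$, with $\eta/2$ in place of $\eta$, give the lemma for $F$. ∎

**Theorem 1.** *Let Assumption 1 hold, fix $K$, and let $\rho$ be sufficiently small. If $\|x_k\|\le\Delta_k$, and either a candidate passes or $\|x_k\|\le\Delta_k/2$, then $\|x_{k+1}\|\le\Delta_{k+1}$.*

**Proof.** Write $\Delta=\Delta_k$, and note that $\Delta_{k+1}\ge3\Delta/4$. If no candidate passes, the claim is immediate. Suppose that $y$ passes. If $\|y\|\le\Delta/4$, then $\|x_{k+1}\|\le3\Delta/4$.

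Otherwise $\Delta/4<\|y\|\le2\Delta$ and $s(y)\ge\|y\|/(2\sqrt K)$. Lemma 1(ii) and (5) give
$$\|x_{k+1}\|^2\le\|y\|^2-3\sigma s(y)+\sigma^2\le\Big(\Delta+\frac{\sigma^2}{4\Delta}\Big)^2-2\sigma^2\le\Delta^2-\sigma^2\le\Delta_{k+1}^2.\qquad∎$$

It remains to produce a passing candidate when $\Delta/2<\|x_k\|\le\Delta$. It suffices to find a candidate $y$ and a number $\kappa\in[K^{-1/2},1/2]$ such that
$$s(y)\ge\kappa\Delta,\qquad \|y-x_k\|\le\kappa^2\Delta/4. \tag{6}$$

## 3. Convergence Rate

We first analyse one relaxation. An orthogonal change of the equations does not affect $f$, $g$ or (2). Put $x=\Delta\xi$ and $\omega=\Delta^a$. The scaled step $e=d(x,\lambda_a)/\Delta$ is the LM step for the map $\xi\mapsto F(\Delta\xi)$ with parameter $\Lambda=\omega^2\sqrt\rho$.

Let $\Omega$ be a ball in $\{\|\xi\|\le2\}$, which in case (D) also lies in $\{\|\xi\|\ge1/4\}$. Suppose that on $\Omega$
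$$F(\Delta\xi)=\big(WG(\xi),\,E(\xi)\big), \tag{7}$$
where:

- $W$ is a constant diagonal matrix with entries at least $\omega$;
- $A=G'$ has full row rank and singular values in $[1/C_0,C_0]$, and $\|G''\|\le\chi\le C_0$;
- $\|E\|,\|E'\|,\|E''\|\le C_0\rho\omega$.

Either block may be empty. Let $P$ be the orthogonal projector onto $\ker A$, let $A^\dagger$ be the pseudoinverse, and put
$$B=A^TW^2A+E'^TE'+\Lambda I,\qquad b=E'^TE,\qquad\beta=\|b\|/\Lambda .$$
Then $\|b\|$, $\|E'^TE'\|$ and the Lipschitz constant of $b$ are all $O(\rho^2\omega^2)=O(\rho^{3/2}\Lambda)$. In the next two lemmas, Assumption 1 holds, $\rho$ is sufficiently small, and constants depend only on $C_0$ and $F$.

**Lemma 2.** *For all vectors $u,v$,*
$$B^{-1}(A^TW^2u+\Lambda v)=A^\dagger u+Pv+O(\sqrt\rho)(\|u\|+\|v\|). \tag{8}$$
*The step $e$ and the vector $\mu=W^2(G+Ae)$ satisfy*
$$\|e\|\le C(\|G\|+\beta),\qquad\|\mu\|\le C\Lambda(\|e\|+\beta),\qquad\|Pe\|\le\beta+C\rho^{3/2}\|e\|. \tag{9}$$
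*Suppose that $\xi+e\in\Omega$ and $\theta=\sqrt\rho+\chi\|e\|\le1$. Mark values at $\xi+e$ by a subscript $+$, and let $r=G_+-G-Ae$. Then $\|r\|\le\chi\|e\|^2$ and*
$$\Delta g_+=A_+^TW^2r-\Lambda\big(e+O(\theta\|e\|)\big),\qquad e_+=P_+e+O(\theta\|e\|). \tag{10}$$

**Proof.** The left side $z$ of (8) solves
$$A^TW^2(Az-u)=\Lambda(v-z)-E'^TE'z .$$
Applying $P$ gives $\|Pz-Pv\|\le C\rho^{3/2}\|z\|$. The lower bounds on $A$ and $W$ give $\|Az-u\|\le C\sqrt\rho(\|v\|+\|z\|)$. Since $z=A^\dagger Az+Pz$, we obtain $\|z\|\le C(\|u\|+\|v\|)$ and then (8).

Taking $u=-G$ and $v=-b/\Lambda$ gives the first bound in (9). The other two follow from the normal equation
$$A^T\mu=-\Lambda e-b-E'^TE'e .$$
The bound on $r$ is Taylor's formula. The normal equation also gives
$$\Delta g_+=A_+^TW^2G_++b_+=A_+^TW^2r-\Lambda e+\big[(A_+-A)^T\mu+b_+-b-E'^TE'e\big].$$
By (9), the bracket is $O(\theta\Lambda\|e\|)$. This proves the first formula in (10). The second follows by applying (8) at $\xi+e$ to $e_+=-B_+^{-1}\Delta g_+$. ∎

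**Lemma 3.** *There are $c_1,C_1>0$ with the following property. Suppose that $K\ge C_1$, that $\|G(\xi_0)\|\le c_1$, and that $\Omega$ contains the ball of radius $C_1(\|G(\xi_0)\|+\rho)$ about $\xi_0$. Unless the algorithm stops, $R_a(\Delta\xi_0)$ stays in that ball and ends by its ratio test within $C_1N(\rho)$ steps. Its last step satisfies*
$$\|(I-P)e\|\le C\big(\sqrt\rho+\chi\|G(\xi_0)\|\big)\|e\|, \tag{11}$$
*and its output satisfies*
$$\|b\|+\omega^2\|G\|\le C\big(\|b(\xi_0)\|+\rho^2\omega^2\|G(\xi_0)\|\big). \tag{12}$$

**Proof.** Consider the run without its step limit. By (9), $\|e_0\|\le C(\|G(\xi_0)\|+\beta_0)$. By (10), a step is at most twice as long as the preceding one, and the steps halve until the ratio test is met. By induction the total length is at most $4\|e_0\|$, and every $\theta_j$ is small.

Suppose that $\|e_j\|\ge C_2\theta_{j-1}\|e_{j-1}\|$, where $C_2$ is a large constant. Then (10) gives $\|(I-P_j)e_j\|\le\|e_j\|/4$. Since $P_{j+1}=P_j+O(\theta_j)$, it also gives $\|e_{j+1}\|\ge\|e_j\|/2$, so the run ends by index $j+1$. Hence, apart from the last two steps,
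$$\|e_j\|\le C_2\big(\sqrt\rho+\chi\|e_{j-1}\|\big)\|e_{j-1}\|\qquad(j\ge1).$$
For small $c_1$, this gives $\chi\|e_j\|\le\sqrt\rho$ after $O(\log\log(1/\rho))$ steps. Each further step gains a factor $\rho^{1/4}$. On the other hand, while $\|F\|>\varepsilon$, Lemma 1(i) gives
$$\|e_j\|\ge\frac{\|g\|}{\Delta(\|J\|^2+\lambda_a)}\ge\varepsilon^2\rho^{C}.$$
The run therefore ends within $O(N(\rho))$ steps, before the step limit if $C_1$ is large.

The ratio test and (10) give (11). Together with (9), this shows that the last step has length $O(\beta)$, where $\beta$ is evaluated at its base point. At the output,
$$\omega^2\|G\|\le\|\mu\|+\omega^2\|r\|\le C\Lambda\beta .$$
Finally, the bound on the total length and the Lipschitz bound on $b$ show that $\|b\|$ is bounded along the whole run by the right side of (12). ∎

**Theorem 2.** *Let Assumption 1(N) hold, with $\dim\ker J(0)\le2$. Take $p=1$ and enable the search. For every sufficiently large $K$ there is $\bar\Delta>0$ such that, if $\|x_0\|\le\Delta_0\le\bar\Delta$, then*
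$$\|x_k\|\le(1-1/K)^{k/2}\Delta_0$$
*until the algorithm stops. It finds a point with $\|F\|\le\varepsilon$ after $O(\ell^2\log\ell)$ evaluations. The threshold for $K$, the radius $\bar\Delta$ and the implied constant do not depend on $x_0$, $\Delta_0$ or $\varepsilon$.*

**Proof.** Below, $o(1)$ refers to $\Delta\to0$, uniformly in $\varepsilon$. We assume that the algorithm does not stop during the iteration considered. Let $V=\ker J(0)$, let $P_0$ be the orthogonal projector onto $V$, and let $Q=I-P_0$.

*Part 1: the relaxation.* Rotate the equations so that $F=(F^{I},F^{II})$, where $(F^I)'(0)$ has full row rank and $(F^{II})'(0)=0$. Then (7) holds on $\|\xi\|\le2$ with
$$G=F^I(\Delta\xi)/\Delta,\qquad W=\Delta I,\qquad\omega=\rho=\Delta,\qquad\chi=O(\Delta),\qquad P=P_0+O(\Delta).$$
Lemma 3 applies to starting points $z$ with $\|z\|\le3\Delta/2$ and $\|Qz\|/\Delta$ small. In the original variables, (8) and (10) give
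$$\begin{aligned}
\lambda_1d_j&=-P_0g(z_j)+O(\sqrt\Delta)\|g(z_j)\|,\\
g(z_{j+1})&=-\lambda_1\big(d_j+O(\sqrt\Delta)\|d_j\|\big),\\
d_{j+1}&=P_0d_j+O(\sqrt\Delta)\|d_j\| .
\end{aligned}\tag{13}$$
By (8), also $d_0=-Qz+O(\Delta^{3/2})$, and so $d_1=O(\Delta^{3/2})$. With (11), this yields two facts.

(a) $R_1(z)=P_0z+O(\Delta^{3/2})$, and the gradient at this point makes an angle $o(1)$ with $V$.

(b) If a run reaches a point $z_j$ whose gradient makes an angle $o(1)$ with $V$, then its output is $z_j$, $z_{j+1}$ or $z_{j+2}$. The gradient at the output is $g(z_j)+o(\|g(z_j)\|)$.

Write points as $(u,w)\in V\times V^\perp$. Since $\partial_{ww}^2f(0)$ is positive definite, the equation $\partial_wf=0$ defines a smooth graph $w=\psi(u)$, and $\|w-\psi(u)\|\le C\|\partial_wf\|$. Put $\varphi(u)=f(u,\psi(u))\ge0$. On the graph, $g=\nabla\varphi$. By (a), every output $y$ therefore satisfies
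$$g(y)=\nabla\varphi(P_0y)+o(\|g(y)\|). \tag{14}$$

If $\varphi\equiv0$, then (14) contradicts Lemma 1(i), so each such relaxation stops the algorithm and only Case 1 below is needed. Otherwise, analyticity or the error bound shows that $\varphi$ has a nonzero Taylor term. Let $h\ge0$ be its term of lowest degree, and let $q$ be that degree.

*Part 2: a passing candidate.* Let $x=x_k$ with $\Delta/2<\|x\|\le\Delta$, and put $\kappa_0=\min\{1/2,c(1/2)/4\}$. We choose, in this order, a small $\delta=2^{-i}\le\kappa_0^2/8$, a small $\eta_2\le\delta$, a small $\eta_1\le\delta/4$, a large $K\ge i$, and a small $\bar\Delta$. Let $y$ and $\nu$ be as in the search.

*Case 1: $\|Qx\|\ge\eta_1\Delta$.* Here $\|F(x)\|\ge c\eta_1\Delta$ and $\|g(x)\|\le C\|F(x)\|$. Thus $s(x)\ge c'\eta_1\Delta$, and $x$ itself passes.

In the remaining cases $\|Qx\|<\eta_1\Delta$, and (a) gives $\|y-x\|\le2\eta_1\Delta$.

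*Case 2: $|\nu^Ty|\ge\eta_2\|y\|$.* Lemma 1(iii) gives $s(y)\ge c(\eta_2)\Delta/4$. For small $\eta_1$, the output $y$ of sweep 1 satisfies (6).

*Case 3: $|\nu^Ty|<\eta_2\|y\|$.* By (a), both $y$ and $\nu$ make angles $o(1)$ with $V$. They are nearly orthogonal, so $\dim V=2$. In polar coordinates on $V$, write $h(u)=\|u\|^qk(\vartheta)$. The function $k$ has finitely many zeros, all of even order.

At angular distance at least $\delta/4$ from these zeros, Euler's identity $u^T\nabla h=qh$ bounds the cosine between $u$ and $\nabla h$ away from zero. There we also have $\nabla\varphi=\nabla h+o(\|\nabla h\|)$. By (14) and the choice of $\eta_2$, the point $P_0y$ must lie within angle $\delta/4$ of a zero $\vartheta_0$ of $k$. In particular, $\nu$ is within $O(\delta)$ of a unit normal in $V$ to the ray $\vartheta=\vartheta_0$.

For $0<|\vartheta-\vartheta_0|\le3\delta$, the derivative $k'$ has the sign of $\vartheta-\vartheta_0$, and $k/|k'|=O(\delta)$. In this range, $\nabla h/\|\nabla h\|$ is therefore within $O(\delta)$ of the unit normal pointing away from the ray. By (a), the point $P_0y(\delta\Delta)$ lies at an angle between $\delta/2$ and $3\delta$ from the ray, on the side of $-\nu$. Now (14) and (b) give
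$$S(\delta\Delta)=-1+O(\delta)+o(1)<-\tfrac12,\qquad S(0)=1-o(1)>\tfrac12 .$$

We claim that the bisection of $[0,\delta\Delta]$ returns a point. If not, it produces $t,t'$ with
$$S(t)>\tfrac12,\qquad S(t')<-\tfrac12,\qquad|t-t'|\le\varepsilon^K .$$
On $\|z\|\le2\Delta$ we have $g'=J^TJ+O(\Delta)$ and $d=O(\Delta)$. Differentiating (2) gives $\|d'\|\le1+O(\sqrt\Delta)$, so one relaxation step is a 3-Lipschitz map. Since $\varepsilon<\|F(x)\|\le C\Delta$, Lemma 3 bounds the number of steps in both runs by $C\ell$, with $C$ independent of $K$.

For large $K$, the runs for $t$ and $t'$ thus stay within $3^{C\ell}\varepsilon^K\le\varepsilon^3$ of each other until one of them ends. Their gradients have norm at least $\varepsilon^2/(4\Delta)$ by Lemma 1(i), so their gradient directions differ by $o(1)$. Apply (a) to the run that ends first and (b) to the other. This gives $S(t)-S(t')=o(1)$, a contradiction.

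The returned point $\bar y=y(t)$ has $|S(t)|\le1/2$ and $\|\bar y-x\|\le2\delta\Delta$. Up to errors $O(\delta)+o(1)$, the vectors $\nu$ and $\bar y/\|\bar y\|$ form an orthonormal basis of $V$, and $g(\bar y)/\|g(\bar y)\|$ lies in $V$. Hence
$$\frac{|g(\bar y)^T\bar y|}{\|g(\bar y)\|\|\bar y\|}\ge\frac{\sqrt3}2-O(\delta)-o(1)\ge\frac12 .$$
By Lemma 1(iii), $\bar y$ satisfies (6) with $\kappa=\kappa_0$.

*Part 3: the count.* Theorem 1 now gives $\|x_k\|\le\Delta_k$ by induction. Since $\|F(x_k)\|\le C\Delta_k$, there are $O(\ell)$ iterations, and $\log(1/\Delta_k)=O(\ell)$ in each one that does not stop at $x_k$. Also $\log(1/\Delta_k)\ge1+k/(2K)$. Therefore
$$\sum_kN(\Delta_k)=O(\ell\log\ell). \tag{15}$$
Each iteration makes $O(\ell)$ relaxations, and each of these takes $O(N(\Delta_k))$ steps. ∎

For larger corank, the sweeps replace the search.

**Assumption 2.** We have $m\ge n$. After an orthogonal change of the equations, $F_i$ has a homogeneous leading form $H_i$ of degree $p_i\ge1$. In the near case, $F$ is $C^\infty$ near $0$ and $F_i=H_i+O(\|x\|^{p_i+1})$. In the distant case, $F_i$ is a polynomial with highest-degree part $H_i$. For every index set $I$, the gradients $\nabla H_i$, $i\in I$, are linearly independent at each nonzero real common zero of these $H_i$.

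For fixed degrees, this holds for almost all coefficients of the forms. Indeed, evaluation at a nonzero point is surjective in the coefficients, so the parametric transversality theorem applies [20].

By Euler's identity, the gradients at a common zero $\xi$ are orthogonal to $\xi$. Since $m\ge n$, the full family of forms has no nonzero real common zero. Assumption 2 therefore implies the growth bounds in Assumption 1.

**Theorem 3.** *Let Assumption 2 hold, disable the search, and let $K$ be sufficiently large.*

(1) *In the near case, take $p\ge\max_ip_i$. There is $\bar\Delta>0$ such that, if $\|x_0\|\le\Delta_0\le\bar\Delta$, the algorithm finds a point with $\|F\|\le\varepsilon$ after $O(\ell\log\ell)$ evaluations.*

(2) *In the distant case, take $p=\deg F$ and $\varepsilon=1/4$. There is $R_0$ such that, if $\|x_0\|\le\Delta_0=R$ and $R\ge R_0$, the algorithm stops or reaches $\|x_k\|\le R_0$ after $O(\log R\log\log R)$ evaluations.*

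**Proof.** In both cases,
$$\Delta^{-p_i}F_i(\Delta\xi)=H_i(\xi)+O(\rho)\quad\text{in }C^2\text{ on }\|\xi\|\le2 .$$
Group the equations by their weights $\Delta^{p_i}$. Let the distinct weights be $\omega_1>\dots>\omega_q$, and let $H^1,\dots,H^q$ be the corresponding blocks of forms. Then $\omega_{j+1}\le\rho\omega_j$.

By compactness there is $\eta_0>0$ with two properties on $1/4\le\|\xi\|\le2$. First, $\|H\|>\eta_0$. Second, any subfamily of norm at most $\eta_0$ has a Jacobian of full row rank, with singular values at least $\eta_0$.

Choose $\eta_q=\eta_0/(2q)$, and then choose $\eta_{q-1},\dots,\eta_1$ successively, with $\eta_j/\eta_{j+1}^4$ sufficiently small. The constants $c,C$ below do not depend on these later choices or on $K$.

Let $\xi_0=x_k/\Delta$ with $1/2<\|\xi_0\|\le1$. Take the least $j\ge0$ with $\|H^{j+1}(\xi_0)\|\ge\eta_{j+1}$. If $j=0$, then $f(x_k)\ge c\eta_1^2\omega_1^2$ and $\Delta\|g(x_k)\|\le C\omega_1^2$. Hence $x_k$ passes.

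If $j\ge1$, consider the sweep $a$ with $\rho\Delta^a=\omega_{j+1}$. This index satisfies $1\le a\le p$. At a stage of the sweep with scale $\omega$, put the equations of weight at least $\omega$ in $WG$ and all others in $E$. At the first stage, $G$ consists of the blocks $1,\dots,j$. At later stages it consists of some of these blocks. Thus (7) holds at every stage, on a ball of fixed radius about $\xi_0$.

By Lemma 3, the first stage moves by $O(\eta_j+\rho)$ and ends with $\|G\|=O(\rho^2)$. Each later stage then moves by $O(\rho)$. Consider the quantity
$$L=\|b\|+\rho^2\omega^2\|G\|$$
at the start of a stage. At the first stage, $L\le C\omega_{j+1}^2$. By (12), a stage ends with $\|b\|+\omega^2\|G\|\le CL$. The next stage has scale $\omega/\rho$, and the equations of weight $\omega$ move into $E$. This adds at most $C\omega^2\|G\|$ to $\|b\|$, so the next value of $L$ is at most $CL$.

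There are at most $\max_ip_i$ stages, and at the last one every entry of $W$ equals $\omega$. The output $y$ therefore satisfies
$$\Delta\|g(y)\|\le C\omega_{j+1}^2,\qquad\|y-x_k\|\le C\eta_j\Delta .$$
The scaled block $j+1$ still has norm at least $\eta_{j+1}/2$ at $y$. Hence $f(y)\ge\eta_{j+1}^2\omega_{j+1}^2/8$ and $s(y)\ge c\eta_{j+1}^2\Delta$. By the choice of $\eta_j$, the point $y$ satisfies (6) when $K$ is large.

Theorem 1 gives $\|x_{k+1}\|\le\Delta_{k+1}$ as long as $\rho$ is small. Each iteration makes at most $p^2$ relaxations, so (1) follows from (15). In (2) there are $O(\log R)$ iterations, each with $N(\rho)=O(\log\log R)$. ∎

**Remark 1.** In the near case, the parameters need not be known. Interleave the runs with $K=2^i$ and $\Delta_0=2^{-j}$ for $i,j\ge2$, taking $p=K$ for Theorem 3(1). Give the run $(i,j)$ a share of the evaluations proportional to $(ij)^{-2}$. One fixed run is admissible for all $x_0$ in a fixed neighbourhood of the solution, so the bounds change only by a constant factor.

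## 4. Examples

The following examples are analytical. No numerical experiments are reported.

**Example 1.** This example separates Algorithm 1 from ordinary LM methods. Let
$$F(x)=(x_2-x_1^2,\ x_1^q),\qquad q\ge3,$$
and start at $(r,r^2)$ with $r>0$ small. Consider any method that takes steps (2) with arbitrary parameters and never accepts a residual above the initial value $r^q$. The non-monotone method in [7] is of this kind.

Every LM step satisfies $\|F+Jd\|\le\|F\|$, and here $F_1(x+d)=(F+Jd)_1-d_1^2$. Each accepted step therefore has $d_1^2\le2r^q$. Reaching the residual $\varepsilon=(r/2)^q$ requires $|x_1|\le r/2$, which takes at least $c\,\varepsilon^{-(1/2-1/q)}$ steps. Theorem 2 gives $O(\ell^2\log\ell)$ evaluations, uniformly in small $r$.

**Example 2.** For $F=(x_2^2-x_1^3,\ x_1^q)$ with $q>3$, the residual has order 2 in most directions, order 3 along the $x_1$-axis, and order $q$ along a cusp. Theorem 2 applies. It also applies to $F=(x_2^2-x_1^3)(1,x_1)$, whose solution set is singular, and to Functions 1 and 2 of [7]. Functions 3 and 4 of [7] are not smooth and are not covered.

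**Example 3.** Let $\phi$ be any analytic function of two variables with a local minimizer and known minimum value $\phi^*$. For the single equation $F=\phi-\phi^*$, every step near the minimizer is a nonnegative multiple of $-\nabla\phi$. By Theorem 2, gradient descent with adaptively chosen step sizes converges locally at a nearly linear rate, with all rejected trials counted. Neither convexity nor a growth condition is needed.

**Example 4.** The forms
$$x_1^2+x_2^2-x_3^2,\qquad x_1\|x\|^2,\qquad x_2\|x\|^4$$
on $\mathbb R^3$ satisfy Assumption 2, with three different degrees. Theorem 3(1) covers all smooth higher-order perturbations of this corank-three system. Theorem 3(2) covers all polynomial perturbations of lower degree.

## 5. Conclusions

For analytic systems of corank at most two, a small Hölderian exponent does not prevent a nearly linear rate. LM steps and long gradient steps achieve it, provided that steps are accepted by the radius test (5) and the residual is allowed to rise. With transversal leading forms and $m\ge n$, the same scheme handles any corank and, for polynomial systems, distant starting points.

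Theorem 1 holds for every corank. To cover all analytic systems, it would therefore suffice to find a point satisfying (6) with polylogarithmically many LM or gradient steps. The search above uses the fact that two orthogonal vectors span a plane, and I have not found a substitute for corank three or more.
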